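# Memory–Sample Tradeoffs for Collaborative PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative PAC learning, one hypothesis must have error at most $\varepsilon$ on each of $k$ distributions. For $k=1$ and constant confidence, a learner with mistake bound $M$ yields a PAC learner that uses $O(M/\varepsilon)$ samples and keeps a single copy of the learner's state. We determine the corresponding tradeoff for $k>1$.

For constant confidence and $M\ge k\log^2k$, we show that $2t-1$ copies of the state, with $O(k)$ counters, suffice to learn from $O(Mk^{1/t}/\varepsilon)$ samples. This is optimal among all algorithms, black-box or not. For large $S$, there are promise problems with an $S$-bit, $M$-mistake learner on which every algorithm with $(2t+0.99)S$ bits of memory needs $\Omega(Mk^{1/t}/\varepsilon)$ samples.

For worst-case large finite classes, the same exponent governs the size of the *output*, even with unlimited working memory. We also treat the agnostic case. There, for fixed $\varepsilon$, large $k$ and large classes $\mathcal H$, the output size needed for nearly optimal sample complexity is $\varepsilon^{-1}\log k\cdot\log|\mathcal H|$ bits, up to an $O(\log\log k)$ factor.

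## 1 Introduction

A mistake-bounded learner [Lit87] classifies examples as they arrive and errs at most $M$ times. Such a learner can be used for PAC learning with almost no extra memory. The LongSurvivor reduction [KLPV87; Ang88] feeds it random examples until one hypothesis lasts for a long run, and returns that hypothesis. Gretta and Price [GP23] showed that this takes only $O(M/\varepsilon)$ samples when the failure probability is at least $M^{-O(1)}$. For one distribution, then, a single stored hypothesis already gives the optimal sample complexity.

In *collaborative* PAC learning [BHPQ17] there are $k$ players, with distributions $\mathcal D_1,\dots,\mathcal D_k$ labeled by a common target. The algorithm chooses which player to sample at each step. It must output one hypothesis that is $\varepsilon$-accurate for every player.

Two approaches are known. One can run LongSurvivor to accuracy $\varepsilon/k$ on the uniform mixture of the players. This stores one hypothesis but takes $O(Mk/\varepsilon)$ samples, as many as learning separately for each player. Alternatively, one can reweight the players and output a majority vote [BHPQ17; CZZ18; NZ18]. This reduces the factor $k$ to $\log k$, but stores $\Theta(\log k)$ hypotheses. One hypothesis is enough to represent the target, so it is natural to ask whether the extra storage is needed.

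**Our Results.** We show that it is, and we find the number of samples that each amount of storage allows. The upper bound comes from Algorithm 1, which runs one copy of the learner through all rounds of reweighting and saves a long survivor from each round.

**Algorithm 1** SurvivorVote

$\mathcal A()$ is the learner's initial state, and $\mathcal A(h,x)$ is its state after $h$ errs on $x$. $C$ is a large constant.

```
procedure SurvivorVote(A, t, ε, δ)
    a ← 200 k^(1/t),   ε' ← ε/(32a)
    L ← ⌈log(100(M+2t))/ε'⌉,   n ← ⌈C log(k)/ε⌉
    while True do                                      (one attempt)
        h ← A(),   w_1, ..., w_k ← 1
        for r in 1, ..., 2t−1 do
            until h is correct on L samples in a row in this round do
                draw i with probability proportional to w_i
                draw (x, y) from D_i
                if h(x) ≠ y then h ← A(h, x)
            h_r ← h                                    (no copy if r = 2t−1)
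            for i in 1, ..., k do
                ê ← error of h_r on n fresh samples from D_i
                w_i ← w_i · a^min(1, 32ê/ε)
        test Majority(h_1, ..., h_{2t−1}) on ⌈C log(k/δ)/ε⌉ samples per player
        if every test error is at most 3ε/4 then return the majority
```

| Algorithm | Sample Complexity | Hypotheses Stored |
|---|---|---|
| LongSurvivor on the uniform mixture [GP23] | $O(Mk/\varepsilon)$ | $1$ |
| [CZZ18; NZ18], calling LongSurvivor | $O(M\log k/\varepsilon)$ | $O(\log k)$ |
| Theorem 1.1 | $O(Mk^{1/t}/\varepsilon)$ | $2t-1$ |
| Theorem 1.1, $t=\lceil\log_2k\rceil$ | $O(M/\varepsilon)$ | $O(\log k)$ |
| Any algorithm, on the problem of Theorem 1.2 | $\Omega(Mk^{1/t}/\varepsilon)$ | space for $2t+0.99$ |

Table 1: Collaborative learning from an $M$-mistake-bounded learner, for constant $\delta$ and $M\ge k\log^2k$.

**Theorem 1.1.** *Let $1\le t\le\lceil\log_2k\rceil$. Given an $M$-mistake-bounded learner,* SurvivorVote *is a collaborative $(\varepsilon,\delta)$-PAC learner. It stores $2t-1$ states of the learner, one sample and $O(k)$ counters. Its expected number of samples is*
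$$O\left(\frac1\varepsilon\left(Mk^{1/t}+kt\log k+k\log\frac1\delta\right)\right).$$

Our main result is a matching lower bound. It counts bits of memory and places no restriction on how they are used. The hard instance is a promise problem: as with the Perceptron and its margin condition, the mistake bound applies to examples that satisfy the promise.

**Theorem 1.2.** *Let $t\ge1$, $M\ge2$ and $\eta\in(0,1]$. For every sufficiently large $S$, there is a promise problem that has an $M$-mistake-bounded learner with $S$-bit states, and on which every collaborative $(\varepsilon,1/3)$-PAC learner with $(2t+1-\eta)S$ bits of memory needs $\Omega(Mk^{1/t}/\varepsilon)$ samples.*

Thus, for $M\ge k\log^2k$ and large $S$, the worst-case tradeoff is a staircase. With space for two hypotheses, collaboration saves only a constant factor. Three hypotheses reduce the overhead from $k$ to $\sqrt k$, a fourth does not help, and five reduce it to $k^{1/3}$. Constant overhead takes $\Theta(\log k)$ hypotheses.

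The same staircase appears for ordinary finite classes, with no promise, when only the output is limited.

**Theorem 1.3.** *Let $1\le t\le\lceil\log_2k\rceil$.*

1. *Every class of $2^d$ hypotheses has a collaborative $(\varepsilon,\delta)$-PAC learner that outputs $(2t-1)d$ bits and uses $O\big(\frac1\varepsilon(tdk^{1/t}+kt\log k+k\log\frac1\delta)\big)$ samples in expectation.*
2. *For $\eta\in(0,1]$ and every sufficiently large $d$, there is a class of $2^d$ hypotheses for which every collaborative $(\varepsilon,1/3)$-PAC learner that outputs $(2t+1-\eta)d$ bits needs $\Omega\big(\frac{\eta}{t\log 2t}\cdot\frac{dk^{1/t}}{\varepsilon}\big)$ samples.*

For this class, overhead $\operatorname{polylog}(k)$ therefore requires a model $\Omega(\log k/\log\log k)$ times larger than the target.

In the agnostic setting the required size also grows with the accuracy. Subsampling the mixture returned by a known algorithm [HJZ22] leaves $O(\varepsilon^{-2}\log k)$ hypotheses. We show that the right dependence is $1/\varepsilon$.

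**Theorem 1.4.**

1. *Every class of $2^d$ hypotheses has an agnostic collaborative $(\varepsilon,\delta)$-PAC learner that outputs a uniform mixture of $O(\varepsilon^{-1}\log k)$ hypotheses and uses $O\big(\frac{d\log k}{\varepsilon^2}+\frac{k\log k}{\varepsilon^3}\log\frac{k}{\varepsilon\delta}\big)$ samples.*
2. *For every integer $s\ge1$ and every sufficiently large $d$, there is a class of $2^d$ hypotheses for which every agnostic collaborative $(\varepsilon,1/3)$-PAC learner that outputs $sd$ bits needs $\Omega(dk^{1/t})$ samples, where $t=\lceil96\varepsilon s+\log_2(4/\varepsilon)\rceil$.*

In particular, suppose that $k$ and then $d$ are large, and $\varepsilon\ge1/\log k$. Then learning this class from $d\operatorname{polylog}(k)/\varepsilon^2$ samples requires $s=\Omega\big(\frac{\log k}{\varepsilon\log\log k}\big)$.

### 1.1 Related Work

Reweighting the players and taking a majority is due to [BHPQ17; CZZ18; NZ18], and descends from boosting [Sch90; Fre95]. SurvivorVote follows this outline. It uses much larger weight updates, and its rounds share one mistake budget. Lemma 4.1 adapts the argument of [GP23].

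Nearly optimal agnostic sample complexity was obtained in [HJZ22] for finite classes and in [Pen24; ZZCDL24] for VC classes. The closest lower bounds that we know of restrict the form of the algorithm or of its output. Uniform convergence over all players can cost a factor $k$ [BHPQ17], and so can agnostic learning that outputs a single member of the class [ZZCDL24]. Our bounds allow any representation. The growth of sample sizes in our agnostic algorithm resembles Clarkson's reweighting [Cla95], and sample reuse across rounds also appears in [ZZCDL24].

Chen, Papadimitriou and Peng [CPP22] proved memory lower bounds for continual learning, where the $k$ tasks are visited in order in a limited number of passes. Here the algorithm may return to any player at any time. For a single distribution, Raz [Raz16] proved a memory–sample lower bound for parities, and Brown et al. [BBFST21] gave tasks on which accurate models must be large.

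Our lower bounds use two standard ideas. Lemma 5.1 uses the blockwise-density argument from communication lifting [GLMWZ16; GPW17]. Lemma 5.2 is the usual information bound for the index problem; compare [Sha14].

## 2 Notation

Labels are $\pm1$, and logarithms are natural unless a base is shown. Throughout, $k\ge2$, $\varepsilon\le1/10$ and $\delta\le1/3$. The notations $O$, $\Omega$ and $\lesssim$ hide universal constants. "Sufficiently large" may depend on all the other parameters.

A *promise problem* is a family of targets, each defined on its own set of *legal* instances. It is also known as a partial concept class [AHHM21]. An ordinary class is the case in which all instances are legal.

An *$M$-mistake-bounded learner* errs at most $M$ times on any sequence of instances that are legal for the target. We take it to be deterministic and to change state only on mistakes. We identify its hypothesis with its state.

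A *collaborative $(\varepsilon,\delta)$-PAC learner* draws labeled samples from unknown distributions $\mathcal D_1,\dots,\mathcal D_k$ on legal instances, choosing players adaptively. With probability $1-\delta$, it outputs $h$ with $\max_i\operatorname{err}_{\mathcal D_i}h\le\varepsilon$.

In the *agnostic* version the labels are arbitrary. The requirement is $\max_i\operatorname{err}_{\mathcal D_i}h\le\mathrm{OPT}+\varepsilon$, where $\mathrm{OPT}=\min_{h'\in\mathcal H}\max_i\operatorname{err}_{\mathcal D_i}h'$. Output hypotheses may be randomized. We represent them by their expected prediction in $[-1,1]$.

An algorithm has *$B$ bits of memory* if its state between samples has $B$ bits. Its choice of player is any function of the time, its state and its random coins. Its next state may also depend on the whole of the new labeled sample, which it reads for free. Its output is determined by its final state and coins. An algorithm *outputs $B$ bits* if only the final state is restricted.

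Lower bounds are stated for a fixed sample budget. By Markov's inequality, they also hold for the expected number of samples when $\delta\le1/4$.

## 3 Proof overview

**The reduction.** If a hypothesis has error $\varepsilon/a$ on a weighted mixture, then the players on which it has error above $\varepsilon$ have at most a $1/a$ fraction of the weight. Multiplying their weights by $a$ at most doubles the total. After $2t-1$ rounds the total is at most $4^tk$, while a player failed by $t$ hypotheses would have weight $a^t$. So $a\approx k^{1/t}$ suffices. Training to this accuracy costs $O(a/\varepsilon)$ samples per mistake, and there are at most $M$ mistakes over all rounds.

**Why the exponent is $1/t$.** Take $m\approx tk^{1/t}$ colors, and let the players be the sets of at most $t$ colors. Give each wrong hypothesis a color, and make it err only for players that contain this color. Finding a counterexample to a hypothesis of unknown color takes about $m/(t\varepsilon)$ samples. An algorithm with a small budget therefore ends with wrong hypotheses only.

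If it keeps at most $2t$ of them, their colors can be split between two players. On the hard examples of these two players, complementary sets of the hypotheses are wrong. No way of combining their predictions works for both.

**From hypotheses to bits.** Each instance will consist of long random tables, and each hypothesis will read one secret location. Lemma 5.1 shows that a description too short to name $2t+1$ locations behaves like a function of $2t$ of them.

For Theorem 1.2, a wrong table entry must also contain the learner's next state. This creates a danger: an algorithm that recognizes the next state can tell that the entry is wrong, and correct it. We prevent this by making the next state different for every example.

## 4 Analysis

We first study one attempt of SurvivorVote. Divide its training samples into *trials*. A trial tests one hypothesis on one mixture. It ends at the first mistake, or *passes* after $L$ correct predictions. There are at most $M':=M+2t$ trials, of which $2t-1$ pass.

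**Lemma 4.1.** *The expected total length of the trials is $O\big((Mk^{1/t}+k)/\varepsilon\big)$.*

*Proof.* Let $p$ be the error of a trial's hypothesis on its mixture, which is determined when the trial begins. Let $p_0=(\log M')/(4L)\le1/2$.

A trial with $p\ge p_0$ has expected length at most $1/p_0$. A trial with $p<p_0$ passes with probability at least $e^{-2p_0L}=1/\sqrt{M'}$. The expected number of trials of the second kind is therefore at most $2t\sqrt{M'}$. The expected total length is at most
$$\frac{M'}{p_0}+2t\sqrt{M'}L\lesssim\frac{M'+t(M')^{2/3}}{\varepsilon'}\lesssim\frac{(M+t^3)k^{1/t}}{\varepsilon}.$$
Finally, $t^3k^{1/t}\lesssim k$ for $1\le t\le\lceil\log_2k\rceil$. □

**Lemma 4.2.** *With probability at least $0.97$, the majority formed in an attempt has error at most $\varepsilon/2$ for every player.*

*Proof.* Let $e_{ir}$ be the error of $h_r$ on $\mathcal D_i$, and let $\hat e_{ir}$ be its estimate. Put $u_{ir}=\min(1,32\hat e_{ir}/\varepsilon)$.

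**The weights stay small.** A trial with $p>\varepsilon'$ passes with probability at most $1/(100M')$. So with probability at least $0.99$, every $h_r$ has error at most $\varepsilon'$ on the mixture of its round. Call this event $E$.

Since $a^u\le1+au$ on $[0,1]$, such an $h_r$ multiplies $W=\sum_iw_i$ by at most $1+32a\varepsilon'/\varepsilon=2$ in conditional expectation. Hence the final total satisfies $\mathbb E[W\mathbf 1_E]\le2^{2t-1}k\le a^t/100$. By Markov's inequality, with probability at least $0.98$ we have $W<a^t$, and so
$$\sum_ru_{ir}<t\quad\text{for every }i.\tag{4.1}$$

**The estimates are reliable.** Call a round *large* for $i$ if $e_{ir}\ge\varepsilon/16$, and *small* otherwise. With probability at least $0.99$, the following hold for all $i$:

- In each large round, $\hat e_{ir}\ge\varepsilon/32$, so $u_{ir}=1$.
- In each small round, $\hat e_{ir}\le\varepsilon/8$, so $u_{ir}\ge8\hat e_{ir}/\varepsilon$.
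- Summing over the small rounds, $\sum e_{ir}\le2\sum\hat e_{ir}+\varepsilon/4$.

The first two are Chernoff bounds. For the third, the conditional expectation of $e^{-n\hat e_{ir}}$ is at most $e^{-ne_{ir}/2}$. So $\exp\big(n\sum(e_{ir}/2-\hat e_{ir})\big)$, summed over small rounds, has expectation at most $1$, and Markov's inequality applies. Each of these $O(kt)$ statements fails with probability $e^{-\Omega(n\varepsilon)}$.

**The majority is accurate.** Fix $i$, and let $b$ be its number of large rounds. By (4.1), $t-b\ge1$, and the $u_{ir}$ of the small rounds sum to less than $t-b$. Therefore
$$\sum_r\min\Big(1,\frac{2e_{ir}}\varepsilon\Big)<b+\frac{t-b}2+\frac12\le t.\tag{4.2}$$
Suppose that the majority errs on a set of $\mathcal D_i$-mass $\mu>\varepsilon/2$. At least $t$ hypotheses err at each point of this set, so $t\mu\le\sum_r\min(\mu,e_{ir})$. Dividing by $\mu$ contradicts (4.2). □

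*Proof of Theorem 1.1.* By Chernoff bounds, the final test accepts with probability at least $0.9$ if all errors are at most $\varepsilon/2$. It accepts with probability at most $\delta/2$ if some error exceeds $\varepsilon$.

By Lemma 4.2, the expected number of attempts is at most $2$. So an inaccurate majority is returned with probability at most $\delta$. In addition to the samples counted in Lemma 4.1, an attempt uses $O\big((kt\log k+k\log\frac1\delta)/\varepsilon\big)$ samples.

In the last round the algorithm holds $2t-2$ saved states and the running state. Each weight is stored through its exponent, as an error count and a count of capped rounds. □

*Proof of Theorem 1.3(1).* In each round, replace the trials by $\lceil(d+\log(200t))/\varepsilon'\rceil$ samples from the mixture. Let $h_r\in\mathcal H$ be consistent with them. A union bound over $\mathcal H$ and the rounds gives $\Pr[E]\ge0.99$. The rest of the proof is unchanged. □

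The agnostic algorithm keeps its samples, and the sample sizes play the role of the weights.

*Proof of Theorem 1.4(1).* It suffices to reach error $\mathrm{OPT}+O(\varepsilon)$. For a large constant $C$, set
$$R=\Big\lceil\frac{\log_2k}\varepsilon\Big\rceil,\qquad D=C\Big(d+k\log\frac k{\varepsilon\delta}\Big),\qquad n_0=\Big\lceil\frac D{k\varepsilon^2}\Big\rceil,\qquad U=\frac{4RD}\varepsilon.$$
Fix an i.i.d. stream of samples for each player. Let $e_i(h)$ be the true error of $h$, and $\hat e_i(h)$ its error on the first $n_i$ samples of stream $i$. Start with $n_i=n_0$. In each of $R$ rounds:

1. Choose $h\in\mathcal H$ minimizing $\max_i\hat e_i(h)$.
2. Compute estimates $\tilde e_i$ of $e_i(h)$ from $O(\log(kR/\delta)/\varepsilon^2)$ separate, fresh samples per player.
3. Set $x_i=\max(0,\tilde e_i-\hat e_i(h)-2\varepsilon)$ and $n_i\leftarrow\lceil n_i(1+x_i)\rceil$.

Output the uniform mixture of the $R$ chosen hypotheses.

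**Concentration.** Write $\Delta_i(h)=e_i(h)-\hat e_i(h)$. For fixed $h$ and $n_i$, integrating Hoeffding's inequality gives $\mathbb E\exp(n_i\Delta_i(h)^2)\le3$. The streams are independent. So, except with probability $2^dU^k3^ke^{-D}\le\delta/3$,
$$\sum_in_i\Delta_i(h)^2\le D\quad\text{for all }h\in\mathcal H\text{ and all }n_1,\dots,n_k\le U.\tag{4.3}$$
Except with probability $2\delta/3$, two further events hold. First, every $\tilde e_i$ is within $\varepsilon$ of its true value. Second, a fixed optimal hypothesis has error at most $\mathrm{OPT}+\varepsilon$ on every prefix of length at least $n_0$ of every stream.

**Samples.** On these events, in each round,
$$\Delta_i(h)-3\varepsilon\le x_i\le\max(0,\Delta_i(h)-\varepsilon)\le\Delta_i(h)^2/\varepsilon.$$
By (4.3), a round increases $\sum_in_i$ by at most $D/\varepsilon+k\le2D/\varepsilon$. The sum starts at $kn_0\le2D/\varepsilon^2$, so by induction it never exceeds $U$. Adding the samples of step 2 gives the stated bound.

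**Error.** For each player, the product of $1+x_i$ over the rounds is at most $U/n_0\le8k\log_2k$. Since $1+x\ge2^x$ on $[0,1]$, the $x_i$ sum to $O(\log k)=O(\varepsilon R)$. In every round, $e_i(h)\le\mathrm{OPT}+4\varepsilon+x_i$. Averaging over the rounds completes the proof. □

## 5 Lower bounds

In each proof we draw the target and the distributions at random. We may therefore fix the algorithm's coins.

**The players.** Let $m\ge1$ be the largest integer with $\sum_{j\le t}\binom mj\le k$, and call the elements of $[m]$ *colors*. There is a player for each $I\subseteq[m]$ with $|I|\le t$. Any remaining players are copies of the player $\emptyset$.

Let $q=m/\min(t,m)$. Each player contains at most a $1/q$ fraction of the colors, and
$$q\ge k^{1/t}/6.\tag{5.1}$$
Indeed, if $m\ge t$ then $k<(e(m+1)/t)^t$, and if $m<t$ then $k<2^{m+1}\le2^t$.

### 5.1 Short descriptions use few keys

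Let $V$ be a finite set, and let $F:\{\pm1\}^{V\times[N]}\to[-1,1]$. For *keys* $K\in[N]^V$ and bits $b\in\{\pm1\}^V$, define
$$F_K(b)=\mathbb E\big[F(x)\mid x_{v,K_v}=b_v\text{ for all }v\big]=\sum_{A\subseteq V}\widehat F(K_A)\prod_{v\in A}b_v.$$
Here $x$ is uniform, and $\widehat F(K_A)$ is the Fourier coefficient of the set $\{(v,K_v):v\in A\}$.

Fix $\tau\in(0,1)$. We say that $J\subseteq V$ *captures* $F$ at $K$ if $\sum_{A\not\subseteq J}|\widehat F(K_A)|\le\tau$. In that case $F_K(b)$ is within $\tau$ of a function of $b_J$, for all $b$.

**Lemma 5.1.** *Let $\lambda=(2^{s+1}|V|/\tau)^2$. For uniform $K$, the probability that no set of size at most $s$ captures $F$ at $K$ is at most $(\lambda/N)^{s+1}$.*

*Proof.* We may assume that $V\neq\emptyset$ and $\lambda<N$. Suppose that the set $\mathcal B$ of such keys has density $\mu>(\lambda/N)^{s+1}$. Draw $K$ uniformly from $\mathcal B$.

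Choose an inclusion-maximal $J$ for which some value $\kappa$ has $\Pr[K_J=\kappa]\ge\lambda^{-|J|}$. The empty set has this property, so $J$ exists. This probability is at most $N^{-|J|}/\mu$. Hence $\mu\le(\lambda/N)^{|J|}$, and so $|J|\le s$.

Condition on $K_J=\kappa$. For $A\not\subseteq J$, maximality implies that every value of $K_A$ has probability at most $\lambda^{-|A\setminus J|}$. Parseval's identity then gives $\mathbb E\,\widehat F(K_A)^2\le\lambda^{-|A\setminus J|}$. Therefore
$$\mathbb E\sum_{A\not\subseteq J}|\widehat F(K_A)|\le2^s\big((1+\lambda^{-1/2})^{|V|}-1\big)\le2^{s+1}|V|\lambda^{-1/2}=\tau.$$
So $J$ captures $F$ at some $K\in\mathcal B$, a contradiction. □

We will combine this with the following identity. If $y$ is a uniform sign, then for any function $\phi$ and sign vector $\sigma$,
$$\mathbb E[y\,\phi(y\sigma)]+\mathbb E[y\,\phi(-y\sigma)]=0.\tag{5.2}$$

### 5.2 Mistake-bounded learners

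A *table* is a map $X:[N]\to\{\pm1\}\times[N]$. Each of its cells holds a bit and a pointer. A small memory retains almost nothing about a cell at an unknown location.

**Lemma 5.2.** *Let the table $X$ and the values $\kappa,\kappa'\in[N]$ be uniform and independent. Fix a sign $b$, and obtain $X'$ from $X$ by setting cell $\kappa$ to $(b,\kappa')$. For any function $\psi$ with at most $2^B$ values, the laws of $(\psi(X'),\kappa,\kappa')$ and $(\psi(X),\kappa,\kappa')$ are within $2\sqrt{B/N}$ in total variation.*

*Proof.* The cells of $X$ are independent, so the mutual information between $X[\kappa]$ and $\psi(X)$, given $\kappa$, is at most $B/N$. By Pinsker's inequality, $(\psi(X),\kappa,X[\kappa])$ is within $\sqrt{B/N}$ of $(\psi(X),\kappa,Y)$, where $Y$ is an independent uniform cell.

Condition both triples on the last component having bit $b$. This event has probability $1/2$ under both laws, so the distance at most doubles. The conditioned laws are the two in the statement. □

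*Proof of Theorem 1.2.* Set
$$p=10\varepsilon,\qquad T=\Big\lfloor\frac{(M-1)q}{200p}\Big\rfloor,\qquad G=100(T+1)^2+M.$$
We show that $T$ samples do not suffice, which proves the theorem by (5.1). We let $N\to\infty$ through powers of two, with all other parameters fixed.

**The problem.** Let $V$ be the set of sequences of distinct elements of $[G]$ with length between $1$ and $M$. We call these sequences *nodes*, and write $vg$ for $v$ extended by $g$. A target consists of a function $f:[G]\to\{\pm1\}$ and keys $K\in[N]^V$.

An instance consists of an index $g\in[G]$, a header in $[N]$, and a table $X_v$ for every node $v$ that does not contain $g$. Its label is $f(g)$. It is legal if the header is $K_{(g)}$ and each cell $X_v[K_v]$ satisfies at least one of the following:

- its bit is $f(g)$;
- $|v|<M$ and its pointer is $K_{vg}$.

**The online learner.** The learner initially predicts $+1$. At its first mistake it reads the header and moves to the node $(g)$.

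At node $v$ it stores $v$, the key $K_v$, and the values of $f$ on the entries of $v$. If the current index $g$ occurs in $v$, it predicts the stored label. Otherwise it predicts the bit of $X_v[K_v]$. On a mistake it reads $K_{vg}$ from this cell and moves to $vg$.

It makes at most $M$ mistakes on legal instances. Its state has $S=\log_2N+S_0$ bits, where $S_0$ does not depend on $N$. For large $N$, the algorithm under consideration thus has $B\le(2t+1-\eta/2)\log_2N$ bits.

**The distributions.** Draw $f$, $K$ and colors $c_1,\dots,c_{M-1}\in[m]$ uniformly and independently. A sample from $\mathcal D_I$ is generated as follows.

Draw $g$ uniformly. Set $y=f(g)$, and set the header to $K_{(g)}$. Declare the sample *hard* with probability $p$. Level $j$ is *wrong* if the sample is hard, $j<M$ and $c_j\in I$. Draw all tables uniformly, and then *plant* each node $v$ that does not contain $g$:

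- if level $|v|$ is wrong, set $X_v[K_v]=(-y,K_{vg})$;
- otherwise, set the bit of $X_v[K_v]$ to $y$.

Every such sample is legal.

**The experiment.** Run the algorithm for $T$ steps. Keep a counter $\ell$, initially $1$, and increase it by one after each sample in which level $\ell$ is wrong. Let $R_i$ be the set of nodes that, after step $i$, have length at most $\ell$ and use only indices seen so far.

For each final state $z$ and each possible value $R$ of $R_T$, define $F^{z,R}:\{\pm1\}^{R\times[N]}\to[-1,1]$ as follows. Its argument specifies the bits of the tables of $R$. Its value is the average prediction of the hypothesis $z$, over a uniform index not occurring in $R$ and uniform values for the rest of the instance.

Let $Z$ be the final state. Call the run *good* if $\ell<M$ and some $J\subseteq R_T$ with $|J|\le2t$ captures $F^{Z,R_T}$ at $K_{R_T}$, with $\tau=0.01$. In a good run, take the first such $J$. Partition the set of colors $\{c_{|v|}:v\in J\}$ into two players $I,I'$, and choose one of them at random. In any other run, choose the player $\emptyset$.

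As step $T+1$, test the output on a hard sample from the chosen player. A hypothesis with error at most $\varepsilon$ on a player has error at most $\varepsilon/p=0.1$ on that player's hard samples. So an $(\varepsilon,1/3)$-PAC learner errs on the test with probability at most
$$\tfrac13+\tfrac23\cdot0.1=0.4.\tag{5.3}$$

**Removing the unseen nodes.** We modify the experiment in two ways. First, we draw the $T+1$ indices without replacement. This changes probabilities by at most $(T+1)^2/G\le0.01$. Second, in step $i$ we plant only the nodes of $R_{i-1}$. Call the result the *cleaned* experiment.

A cleaned sample at step $i$ uses only keys of nodes in $R_i$. Indeed, its header belongs to $(g)\in R_i$. If it contains a planted pointer $K_{vg}$, then $v\in R_{i-1}$ and level $|v|$ is wrong, so $|vg|$ is at most the new value of $\ell$. Consequently, the first $i$ cleaned steps never read a key outside $R_i$. Given these steps, those keys remain uniform and independent.

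We claim that the second modification changes the probability of a test error by $o(1)$. Clean the steps in order, and within step $i$ remove one planted node at a time. Let $v\notin R_{i-1}$ be such a node.

The keys $K_v$ and $K_{vg}$ have not been read in the earlier steps, or in choosing the current player. They also affect no part of the current sample except $X_v$. This is because the header and planted pointers belong to nodes ending in $g$, while tables belong to nodes that avoid $g$.

Condition on the earlier steps, the colors, $f$, all other keys, and all of the current sample's randomness outside $X_v$. The next state, or the prediction if $i=T+1$, is now a function of $X_v$. Apply Lemma 5.2 with $\kappa=K_v$. We take $\kappa'=K_{vg}$ if level $|v|$ is wrong, and a fresh uniform value otherwise.

Removing $v$ thus changes the joint law of the next state and all the keys by at most $2\sqrt{B/N}$. The rest of the experiment is the same randomized function of these and the conditioned data in both cases. The total change is at most $2(T+1)|V|\sqrt{B/N}=o(1)$, as claimed.

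**The cleaned run is usually good.** The color $c_j$ is not read before $\ell$ reaches $j$. From then until $\ell$ increases, the run agrees with one in which level $j$ is never wrong, and that run is independent of $c_j$.

In $u:=q/(100p)$ steps, the hard samples of that run cover an expected fraction at most $up/q=0.01$ of the colors. So $\ell$ leaves $j$ within $u$ steps with probability at most $0.01$.

Since $T\le(M-1)u/2$, reaching $\ell=M$ requires at least half of the $M-1$ levels to be left this quickly. By Markov's inequality, this has probability at most $0.02$.

Next apply Lemma 5.1, with $s=2t$, to all the functions $F^{z,R}$. There are at most $2^{B+|V|}$ of them, and $\lambda$ is bounded independently of $N$. Since $2^BN^{-(2t+1)}\le N^{-\eta/2}$, all of them are captured with probability $1-o(1)$. The cleaned run is therefore good with probability at least $0.98-o(1)$.

**A good run often fails the test.** Condition on a good cleaned run, including $K_{R_T}$ and the colors. The test index $g$ is new. So its label $y$, its header and its planted pointers are uniform and independent.

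The average prediction is therefore $F^{Z,R_T}_K(b)$, where $b$ lists the planted bits. For one of the two players, $b_J=y\sigma$ for a fixed sign vector $\sigma$. For the other, $b_J=-y\sigma$. By (5.2), the prediction has correlation at most $\tau$ with $y$, so it is wrong with probability at least $(1-\tau)/2$.

In the original experiment, the test error probability is thus at least $0.98\cdot0.495-0.01-o(1)>0.47$ for large $N$. This contradicts (5.3). □

### 5.3 Finite classes

For the remaining bounds, $\mathcal H$ is the class of the $2^d$ coordinate functions on $\{\pm1\}^{2^d}$. Arrange the coordinates as $[G]\times[N]$, where $G$ and $N$ are powers of two. Color the rows $j\in[G]$ as evenly as possible, writing $c_j$ for the color of $j$.

Draw uniform keys $K\in[N]^G$. Draw a *target row* $j^*$ by choosing a uniform color and then a uniform row of that color. The other rows are *decoys*.

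Both constructions generate a sample from $\mathcal D_I$ in the following way.

1. Draw latent variables whose law depends only on $I$. They include a uniform label $y$ and a set of *active* colors contained in $I$. This set is nonempty with probability at most $p$.
2. Given the latent variables, draw bits $b_j$, $j\in[G]$, independently. The law of $b_j$ depends on whether $j$ is the target only if $c_j$ is active. In that case, the likelihood ratio of the target law to the decoy law is at most $\Lambda$.
3. Set $x_{j,K_j}=b_j$, and make all other coordinates uniform.

**Lemma 5.3.** *Let $n_0=\lfloor\log G/(2\log\Lambda)\rfloor$, and suppose that an algorithm draws $T\le qn_0/(100p)$ samples. Let $J$ be a set of at most $s$ rows, determined by the samples and the keys. As $G\to\infty$ with $m$, $s$ and $\Lambda$ fixed, $\Pr[j^*\in J]\le0.01+o(1)$.*

*Proof.* Let $P_0$ be the law of the process when all rows are decoys, and $P_j$ its law when $j^*=j$. For a color $c$, let $E_c$ be the event that $c$ is active in more than $n_0$ samples. Under $P_0$, a uniform color is active in at most $Tp/q$ samples in expectation. So the average of $P_0(E_c)$ over $c$ is at most $0.01$.

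Fix $c$. Stop the process just before drawing the bits of the $(n_0+1)$st sample in which $c$ is active, or at the end of the run if there is none. For a row $j$ of color $c$, let $L_j$ be the likelihood ratio of $P_j$ to $P_0$ for the stopped process. Then $\mathbb E_0L_j=1$ and $L_j\le\Lambda^{n_0}\le\sqrt G$. The conditional independence of the bits gives $\mathbb E_0L_jL_{j'}=1$ for $j\ne j'$.

There are at least $G/(2m)$ rows of color $c$. The average of their $L_j$ therefore has variance at most $2m/\sqrt G=o(1)$. The event $E_c$ is determined by the stopped process, so its probability given $c_{j^*}=c$ is at most $P_0(E_c)+o(1)$. Thus $\Pr[E_{c_{j^*}}]\le0.01+o(1)$.

Outside this event the stopped process is the whole run. Hence
$$\Pr\big[j^*\in J,\ \text{not }E_{c_{j^*}}\big]\le\sum_j\frac2G\cdot\sqrt G\cdot P_0(j\in J)\le\frac{2s}{\sqrt G}=o(1).\qquad\square$$

*Proof of Theorem 1.3(2).* Let $p=10\varepsilon$, $\tau=0.01$ and $\log_2G=\lfloor\eta d/(12t)\rfloor$.

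A sample from $\mathcal D_I$ is hard with probability $p$. The active colors are $I$ if it is hard, and there are none otherwise. A decoy with an active color has $b_j=-y$ with probability $1-1/(4t)$, and $b_j=y$ otherwise. Every other row has $b_j=y$.

The labels agree with the coordinate $(j^*,K_{j^*})$, so the problem is realizable. We may take $\Lambda=4t$. By (5.1), the budget allowed in Lemma 5.3 is $\Omega\big(\eta dk^{1/t}/(\varepsilon t\log2t)\big)$. Consider an algorithm within this budget.

Apply Lemma 5.1 with $s=2t$. For large $d$,
$$(2t+1)\log_2(N/\lambda)=(2t+1)\big(d-3\log_2G-O(t)\big)\ge(2t+1-\eta)d+7.$$
By a union bound, with probability at least $0.99$ every possible output is captured by at most $2t$ rows. Let $J$ be the first such set for the actual output, or $\emptyset$ if there is none. By Lemma 5.3, with probability at least $0.97$ the set $J$ captures the output and $j^*\notin J$.

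In this case, partition the colors of $J$ into two players $I,I'$. On a hard sample from either player, all rows of $J$ with an active color have $b_j=-y$ with probability at least $1-2t/(4t)=1/2$. This event is independent of $y$. Given it, $b_J=y\sigma$ for one player and $b_J=-y\sigma$ for the other.

By (5.2), one of the two players has conditional error at least $(1-\tau)/2$. Its overall error is at least $p(1-\tau)/4>\varepsilon$. □

*Proof of Theorem 1.4(2).* Use the players defined by the stated value of $t$. Let $p=1$, $\tau=\varepsilon$ and $\log_2G=\lfloor d/10\rfloor$.

The active colors of a sample from $\mathcal D_I$ are always $I$. Besides $y$, draw independent signs $\xi_c$, one per color, with $\Pr[\xi_c=1]=\frac12+4\varepsilon$. Set
$$\Pr[b_j=y\mid y,\xi]=\begin{cases}\frac14&\text{if $j$ is a decoy and }c_j\in I,\\[2pt] \frac12+\frac14\xi_{c_j}&\text{otherwise.}\end{cases}$$
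The coordinate $(j^*,K_{j^*})$ has error $\frac12-2\varepsilon$ for every player, so $\mathrm{OPT}+\varepsilon\le\frac12-\varepsilon$. We may take $\Lambda=3$, and the budget allowed in Lemma 5.3 is $\Omega(dk^{1/t})$.

Apply Lemma 5.1 with sets of size $2s$. For large $d$ we have $(2s+1)\log_2(N/\lambda)\ge sd+7$. As before, with probability at least $0.97$ the output of an algorithm within the budget is captured by a set $J$ of at most $2s$ decoys.

Choose a random set $I$ by including each color of $J$ independently with probability $\beta=8\varepsilon/(1+8\varepsilon)$. The definition of $\mathcal D_I$ makes sense even when $|I|>t$. Put $\xi'_c=-1$ for $c\in I$, and $\xi'_c=\xi_c$ otherwise. Each $j\in J$ then has $b_j=y$ with probability $\frac12+\frac14\xi'_{c_j}$.

Since $(1-\beta)(\frac12+4\varepsilon)=\frac12$, the signs $\xi'_c$ for the colors of $J$ are uniform and independent. The law of $(yb_j)_{j\in J}$ is therefore symmetric under negation, and does not depend on $y$. Hence $b_J$ is independent of $y$. The output's error on $\mathcal D_I$, averaged over $I$, is at least $\frac12-\frac\varepsilon2$.

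Finally, $\mathbb E|I|\le16\varepsilon s\le t/6$, so a Chernoff bound gives $\Pr[|I|>t]\le2^{-t}\le\varepsilon/4$. Some actual player therefore has error at least $\frac12-\frac{3\varepsilon}4>\mathrm{OPT}+\varepsilon$. □

## 6 Conclusion

For a single distribution, one copy of a mistake-bounded learner's state gives the optimal sample complexity at constant confidence. For $k$ distributions, with $M\ge k\log^2k$ and large states, $2t-1$ copies give a worst-case overhead of $\Theta(k^{1/t})$ over promise problems. For large finite classes, sample efficiency can force the output itself to be larger than the target. The factor is nearly $\log k$ in the realizable case, and nearly $\varepsilon^{-1}\log k$ in the agnostic case when $k$ is large.

Some gaps remain. The examples in our lower bounds have length exponential in the size of a hypothesis. We do not know whether Theorem 1.2 holds without a promise. The bounds in Theorem 1.3 also differ by a factor $O(t^2\log 2t)$ for constant $\eta$.
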